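\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\rdf}{\ensuremath{\rho df}}
\newcommand{\rdfb}{\ensuremath{\rho df_\bot}}
\newcommand{\rdfn}{\ensuremath{\rho df_\bot^\neg}}
\newcommand{\spp}{\mathsf{sp}}
\newcommand{\scl}{\mathsf{sc}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\dC}{\bot_{\mathsf c}}
\newcommand{\dP}{\bot_{\mathsf p}}
\newcommand{\DR}{\Delta_{\mathsf R}}
\newcommand{\DP}{\Delta_{\mathsf P}}
\newcommand{\DC}{\Delta_{\mathsf C}}
\newcommand{\PP}[1]{\mathsf P[#1]}
\newcommand{\CC}[1]{\mathsf C[#1]}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\No}{\mathit{No}}
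\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Sd}{\mathit{Sd}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\In}{\mathit{In}}

\title{A Decidability Dichotomy for Metamodelling\\ in RDFS with Negative Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \rdfn\ of Straccia and Casini adds negative statements to a core of RDFS. Unlike RDFS, it forbids the built-in terms as subjects and objects of triples.

In this paper we determine for which of the five RDFS terms this restriction can be lifted. We keep the semantics of \rdfn\ and, as in \rdfn, a query triple may contain both a blank node and a universal placeholder. We show that:
$(i)$ entailment is decidable if $\type$ and $\scl$ may be used freely as subjects and objects;
$(ii)$ one triple declaring a subproperty of $\spp$, $\dom$ or $\range$ makes it undecidable;
$(iii)$ both results hold over finite and over arbitrary interpretations; and
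$(iv)$ over finite interpretations, which \rdfn\ prescribes, the undecidable cases are not recursively enumerable, so they have no effective sound and complete deductive system.
\end{abstract}

\section{Introduction}

In \emph{RDF Schema} (RDFS), the terms that describe a schema are themselves resources, and a graph may make statements about them. This form of \emph{metamodelling} is the usual way to give RDFS meaning to a dataset that has its own vocabulary. For instance, Wikidata has its own properties for membership, subclasses and subproperties, which one connects to RDFS by
\begin{eqnarray}
&&(\mathtt{instanceOf},\spp,\type)\ , \label{m1}\\
&&(\mathtt{subclassOf},\spp,\scl)\ , \label{m2}\\
&&(\mathtt{subpropertyOf},\spp,\spp)\ . \label{m3}
\end{eqnarray}
Such triples cause no difficulty in RDFS or in its core \rdf. Finitely many rules remain complete, and entailment remains in NP~\cite{Horst,Munoz}.

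Straccia and Casini~\cite{SC} extend \rdf\ to a paraconsistent logic \rdfn\ with complements, disjointness and universal placeholders $\star_c$. In it one may ask whether some illness has no treatment:
\begin{equation}\label{query}
\{(x,\type,\mathtt{illness}),\ (x,\neg\mathtt{hasTreatment},\star_{\mathtt{treatment}})\}\ .
\end{equation}
Their aim is to handle negative statements by adding inference rules to those of RDFS. However, their syntax excludes built-in terms from subject and object position, and thereby excludes (\ref{m1})--(\ref{m3}). We ask how much of this restriction is necessary.

\paragraph{Contribution.}
Let $V\subseteq\{\spp,\scl,\type,\dom,\range\}$ be the set of RDFS terms admitted as subjects and objects. We prove that
\[
\text{entailment is decidable if and only if } V\subseteq\{\type,\scl\}\ ,
\]
both over the finite interpretations of~\cite{SC} and over arbitrary ones. So (\ref{m1}) and (\ref{m2}) preserve decidability, while (\ref{m3}) alone destroys it. Over finite interpretations, entailment in the presence of (\ref{m3}) is not even recursively enumerable. Hence no effective set of additional rules extends the approach of~\cite{SC} to all RDFS graphs.

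The lower bound uses query triples that combine a blank node with a placeholder, as in (\ref{query}). It does not apply to ground or placeholder-free queries. Its one-triple form also uses the \emph{exhaustivity} condition exactly as stated in~\cite{SC}: a self-disjoint property is disjoint from every property, the built-in ones included. We show that deleting this condition does not make unrestricted metamodelling decidable, since three triples then suffice.

\paragraph{Related Work.}
The closest earlier result is due to Motik~\cite{Motik}, who showed by a tiling reduction that free use of the built-in vocabulary makes $\mathcal{ALC}$ undecidable under an OWL Full style semantics. That logic has class constructors and classical negation. In \rdfn\ there are no such constructors apart from a four-valued complement, and every graph is satisfiable. Our grid comes instead from the condition that properties with disjoint domains are disjoint. The main difficulty is that this requires inclusions among three built-in properties, while the graph may use only one built-in term as a subject or object. We also use the well-known device of merging several conjunctive queries into one by supplying dummy matches (see, e.g.,~\cite{Bourhis}).

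For decidability we reduce to the unary negation fragment~\cite{tCS} with a transitive relation, relying on~\cite{Jung} for arbitrary structures and on~\cite{DK} for finite ones. The axioms that we call product rules are the concept products of~\cite{RKH}.

Section~\ref{prelim} recalls the logic. Section~\ref{main} proves the lower bound, then the upper bound, and combines them. Section~\ref{concl} lists what remains open.

\section{Preliminaries}\label{prelim}

\paragraph{Syntax.}
Let $\rdf=\{\spp,\scl,\type,\dom,\range\}$ and $\rdfb=\rdf\cup\{\dC,\dP\}$. Terms are URIs, literals, blank nodes and placeholders. Each atomic URI $r\notin\rdfb$ has a negated URI $\neg r$, with $\neg\neg r=r$. Each URI $c\notin\rdfb$, atomic or negated, has a \emph{placeholder} $\star_c$.

\begin{definition}[$V$-graph]
Let $V\subseteq\rdfb$. A \emph{$V$-triple} is a triple $(s,p,o)$ of terms such that:
$(i)$ $p$ is a URI;
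$(ii)$ at most one of $s,o$ is a placeholder, and neither is if $p\in\rdfb$; and
$(iii)$ $s,o\notin\rdfb\setminus V$.
A \emph{$V$-graph} is a finite set of $V$-triples. It is \emph{ground} if it has no blank nodes.
\end{definition}

\noindent The \rdfn-graphs of~\cite[Definition~4]{SC} are the $\emptyset$-graphs.

\paragraph{Semantics.}
We restate~\cite[Definition~5]{SC}. Since the negative extension of $x$ is the positive extension of $\neg x$, we record positive extensions only.

An \emph{interpretation} has non-empty sets $\DR$, $\DP$ and $\DC\subseteq\DR$ of resources, properties and classes, and an involution $\neg$ of $\Delta=\DR\cup\DP$ that preserves each of them. It gives each property $p$ an extension $\PP p\subseteq\DR^2$ and each class $c$ an extension $\CC c\subseteq\DR$. URIs denote elements of $\Delta$, compatibly with $\neg$, and literals are resources that denote themselves. We write a term for its denotation. The following conditions must hold.
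\begin{description}
\item[(S1) Sorts.] $\rdfb\subseteq\DP$. The relations $\PP\spp,\PP\dP$ lie in $\DP^2$, the relations $\PP\scl,\PP\dC$ in $\DC^2$, and $\PP\dom,\PP\range$ in $\DP\times\DC$. Moreover, $\PP\type=\{(x,c)\mid c\in\DC,\ x\in\CC c\}$.
\item[(S2) Hierarchies.] $\PP\spp$ and $\PP\scl$ are transitive and closed under \emph{contraposition} $(x,y)\mapsto(\neg y,\neg x)$. If $(p,q)\in\PP\spp$ then $\PP p\subseteq\PP q$. If $(c,d)\in\PP\scl$ then $\CC c\subseteq\CC d$.
\item[(S3) Disjointness.] $(x,y)\in\PP\dP$ iff $(x,\neg y)\in\PP\spp$, and $(x,y)\in\PP\dC$ iff $(x,\neg y)\in\PP\scl$.
\item[(S4) Typing.] Let $(x,y)\in\PP p$. If $(p,c)\in\PP\dom$ then $x\in\CC c$ and $\CC{\neg c}\times\{y\}\subseteq\PP{\neg p}$. If $(p,c)\in\PP\range$ then $y\in\CC c$ and $\{x\}\times\CC{\neg c}\subseteq\PP{\neg p}$.
\item[(S5) Exhaustivity.] If $(p,p)\in\PP\dP$ then $\{p\}\times\DP\subseteq\PP\dP$. If $(c,c)\in\PP\dC$ then $\{c\}\times\DC\subseteq\PP\dC$. We call such $p$ and $c$ \emph{self-disjoint}.
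\item[(S6) Crossed disjointness.] For $\delta\in\{\dom,\range\}$, if $(p,c),(q,d)\in\PP\delta$ and $(c,d)\in\PP\dC$, then $(p,q)\in\PP\dP$.
\end{description}
The symmetry and sub-transitivity of $\dC$ and $\dP$, listed separately in~\cite{SC}, follow from (S2) and (S3).

A placeholder-free triple $(s,p,o)$ is \emph{true} if $p\in\DP$ and $(s,o)\in\PP p$. A triple $(\star_c,p,o)$ is true if $p\in\DP$, $c\in\DC$, and for all $x$,
\[
x\in\CC c\ \Rightarrow\ (x,o)\in\PP p
\qquad\text{and}\qquad
(x,o)\in\PP{\neg p}\ \Rightarrow\ x\in\CC{\neg c}\ .
\]
The case $(s,p,\star_c)$ is symmetric. Blank nodes are existential: an interpretation is a \emph{model} of a graph if some assignment of resources to its blank nodes makes all its triples true.

A \emph{countermodel} for $(G,H)$ is an interpretation of the terms of both graphs that is a model of $G$ and not of $H$. We say that $G$ \emph{entails} $H$ over finite interpretations if there is no finite countermodel, and over arbitrary interpretations if there is no countermodel. The first notion is that of~\cite{SC}.

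\begin{remark}
We do not use the completeness theorem or the complexity bounds stated in~\cite{SC}, because the completeness proof does not cover placeholders in $H$. Indeed, by (S4) the graph $\{(p,\range,c),(s,p,o)\}$ entails $(s,\neg p,\star_{\neg c})$, yet no rule of~\cite{SC} produces a placeholder from premises that have none.
\end{remark}

\paragraph{Known results.}
A \emph{tiling system} consists of a finite set $T$ and relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$. A \emph{tiling} is a map $f\colon\mathbb N^2\to T$ with $(f(i,j),f(i+1,j))\in\mathit{Hor}$ and $(f(i,j),f(i,j+1))\in\mathit{Ver}$ for all $i,j$. It is \emph{periodic} if it factors through $\mathbb Z_m^2$ for some $m\geq1$. The \emph{unary negation fragment} (UNFO) is built from relational atoms by conjunction, disjunction, existential quantification, and negation of formulas with at most one free variable.

\begin{proposition}\label{known}\
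\begin{enumerate}
\item It is undecidable whether a tiling system has a tiling~\cite{Berger}, and whether it has a periodic tiling~\cite{GK}.
\item It is decidable whether a UNFO sentence has a model in which a designated binary symbol is transitive~\cite{Jung}, and whether it has a finite such model~\cite{DK}.
\end{enumerate}
\end{proposition}

\section{Extending \rdfn\ with Metamodelling}\label{main}

\subsection{Encoding a Tiling System}

Fix a tiling system. We construct two $\emptyset$-graphs $G$ and $H$, with $G$ ground. Up to Theorem~\ref{undec}, the symbols $a,b,d,d',e,g,h,n,o,r,t,u,z,\omega,\nil,\mathit{start}$ are distinct atomic URIs.

The construction has three stages. If $h$ specialises $\dom$ or $\range$, the first stage forces $r$ to specialise $\spp$ in every countermodel. If $r$ specialises $\spp$, the second stage forces
\begin{equation}\label{grid}
\PP h\subseteq\PP\dom\qquad\text{and}\qquad\PP\dP\subseteq\PP u\subseteq\PP\dC\ .
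\end{equation}
The third stage obtains a grid from (\ref{grid}). In the first two stages every property must choose a label, and all choices but one are forbidden to the built-in property that we wish to reach.

The \emph{labels} are the classes $F_1,F_2,F_3$, the classes $K_1,\dots,K_6$, and the classes $A_{\theta,j}$ for $\theta\in T$ and $j\in\mathbb Z_3$. The labels $F_1$ and $K_1$ are negations of fresh atomic URIs, and the others are fresh atomic URIs. Each label $B$ has a fresh atomic URI $k_B$. The graph $G_0$ consists of
\begin{align}
&(\nil,\dP,\nil),\ (g,\spp,u),\ \text{and } (k_B,\range,B)\text{ for each label }B, \nonumber\\
&(e,t,e),\ (o,n,o),\ (b,h,b),\ (b,g,a),\ (a,\dom,b),\ (a,\dP,b),\ (a,\dC,b), \nonumber\\
&(d,\scl,d),\ (t,h,d),\ (\star_{F_1},h,\neg d),\ (d',\scl,d'),\ (r,h,\neg d'),\ (\star_{F_2},h,d'),\ (n,h,\star_{F_3}), \label{st1}\\
&(\star_{K_1},r,\neg n),\ (n,r,\star_{K_2}),\ (\star_{K_3},r,\neg h),\ (h,r,\star_{K_4}),\ (\star_{K_5},r,\neg u),\ (u,r,\star_{K_6}),\ (\star_{K_6},r,u). \label{st2}
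\end{align}
The following triples are called \emph{forbidden}:
\begin{align*}
&(o,\neg n,o),\ (a,\neg t,\neg b),\ (a,\neg r,\neg b),\ (e,\spp,e),\ (a,\neg n,b),\ (a,\neg h,b),\ (a,\neg u,b),\\
&(o,\dom,o),\ (o,\dP,o),\ (o,\dC,o),\ (b,\dom,a),\ (b,\dP,b),\ (b,\dC,b).
\end{align*}

A \emph{pattern} is a graph together with a set of blank nodes that includes all those of the graph. Each of these blank nodes has a \emph{decoy}, which is a URI. Some also have a \emph{guard}, which is a URI or a placeholder. A \emph{match} of the pattern is an assignment that makes its triples true, sends a node with URI guard $s$ to $s$, and sends a node with guard $\star_c$ into $\CC c$. For a set $\mathcal B$ of labels, put
\[
\No(x,\mathcal B)=\{(\star_z,\neg k_B,x)\mid B\in\mathcal B\}\ .
\]
We use the following patterns, for all $\theta\in T$ and $j\in\mathbb Z_3$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
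 & Triples & Guards & Decoys of $x,y$\\\hline
P0 & none & $x:\star_z$ & $a$\\
P1 & $(y,\neg\nil,x)$, $\No(x,\{F_1,F_2,F_3\})$ & $y:\nil$ & $\omega,e$\\
P2 & $(y,\neg\nil,x)$, $\No(x,\{K_1,\dots,K_6\})$ & $y:\nil$ & $\omega,e$\\
P3 & $(x,p,y)$, one pattern per forbidden $(s,p,s')$ & $x:s$,\ \ $y:s'$ & see below\\
P4 & $\No(x,\{A_{\theta',0}\mid\theta'\in T\})$ & $x:\mathit{start}$ & $\omega$\\
P5 & $(\star_z,\neg p,x)$, one pattern per $p\in\{h,g\}$ & $x:\star_{A_{\theta,j}}$ & $\omega$\\
P6 & $(x,h,y)$, $\No(x,\{A_{\theta',j}\mid(\theta,\theta')\in\mathit{Hor}\})$ & $y:\star_{A_{\theta,j}}$ & $b,b$\\
P7 & $(x,g,y)$, $\No(x,\{A_{\theta',j+1}\mid\theta'\in T\})$ & $y:\star_{A_{\theta,j}}$ & $b,a$\\
P8 & $(x,\dC,y)$, one pattern per $(\theta,\theta')\notin\mathit{Ver}$ & $x:\star_{A_{\theta,j}}$,\ \ $y:\star_{A_{\theta',j+1}}$ & $a,b$\\\hline
\end{tabular}
\end{center}
In P3 the decoys are $a,b$ if $p\in\{\dom,\dP,\dC\}$, are $o,o$ if $p=\spp$, and are $e,e$ otherwise.

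List the patterns as $H_1,\dots,H_l$, with their blank nodes renamed apart. Take a fresh blank node $w$, fresh atomic URIs $w_1,\dots,w_l$, and a fresh atomic URI $s_x$ for each guarded node $x$.
\begin{itemize}
\item $H$ consists of all $H_i$ and of the triples $(w,s_x,x)$ for all guarded $x$.
\item $G$ consists of $G_0$, of all $H_i$ with blank nodes replaced by their decoys, and of one triple $(w_i,s_x,\gamma)$ for each $i$ and each guarded $x$. Here $\gamma$ is the guard of $x$ if $x$ belongs to $H_i$, and the decoy of $x$ otherwise.
\end{itemize}

\subsection{From Countermodels to Tilings}

\begin{proposition}\label{forward}
Consider a countermodel for $(G,H)$.
\begin{enumerate}
\item If $\PP h\subseteq\PP\dom$ or $\PP h\subseteq\PP\range$, then $\PP r\subseteq\PP\spp$.
\item If $\PP r\subseteq\PP\spp$, then (\ref{grid}) holds.
\item If (\ref{grid}) holds then there is a tiling, and a periodic one if the countermodel is finite. This item does not require (S5).
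\end{enumerate}
\end{proposition}
\begin{proof}
No pattern has a match. Otherwise, extend a match of $H_i$ by sending $w$ to $w_i$ and all other blank nodes to their decoys. This makes $H$ true.

By P3, all forbidden triples are false. By P0, $\CC z=\emptyset$. For each triple $(\star_z,\neg p,x)$ of a pattern, its decoy copy in $G$ ensures $p\in\DP$ and $z\in\DC$. So the triple can be false only if $(y,x)\in\PP p$ for some $y$. In particular, if $\No(x,\mathcal B)$ is not true, then $x\in\CC B$ for some $B\in\mathcal B$, because $k_B$ has range $B$.

For items 1 and 2, note that $\{\nil\}\times\DP\subseteq\PP\dP$ by (S5). Since $\dP$ is itself a property, (S2) and (S3) give $(\dP,\neg\nil)\in\PP\spp$. Hence $\{\nil\}\times\DP\subseteq\PP{\neg\nil}$. By P1 and P2, every property belongs to some $\CC{F_i}$ and to some $\CC{K_i}$.

\emph{Item 1.} Let $\PP h\subseteq\PP\delta$ with $\delta\in\{\dom,\range\}$. By (\ref{st1}) and (S3), the pairs $(d,\neg d)$ and $(d',\neg d')$ are in $\PP\dC$. So, by (S6), each member of $\CC{F_1}$ is a property disjoint from $t$, and each member of $\CC{F_2}$ is a property disjoint from $r$.

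Suppose that $x,\neg x\in\CC{F_3}$. Then $(n,\neg x),(n,x)\in\PP\delta$. As $(o,o)\in\PP n$, (S4) gives first $o\in\CC{\neg x}$ and then $(o,o)\in\PP{\neg n}$, which is forbidden.

Thus $\spp$ or $\neg\spp$ is disjoint from some $q\in\{t,r\}$. If $\spp$ is, then $(a,\neg b)\in\PP\spp\subseteq\PP{\neg q}$, which is forbidden. So $\neg\spp$ is, and $\PP q\subseteq\PP\spp$. Since $(e,\spp,e)$ is forbidden, $q=r$.

\emph{Item 2.} Let $x\in\{\dom,\dP,\dC\}$, so that $(a,b)\in\PP x$. By (\ref{st2}), the labels $K_1$, $K_3$ and $K_5$ would put $(a,b)$ into $\PP{\neg n}$, $\PP{\neg h}$ and $\PP{\neg u}$, respectively. The label $K_2$ would put $(o,o)$ into $\PP x$. All of this is forbidden, so $x$ has label $K_4$ or $K_6$.

The label $K_6$ on $\dom$ would give $(b,a)\in\PP g\subseteq\PP u\subseteq\PP\dom$. The label $K_4$ on $x\in\{\dP,\dC\}$ would give $(b,b)\in\PP h\subseteq\PP x$. Both are forbidden. Hence $\dom\in\CC{K_4}$ and $\dP,\dC\in\CC{K_6}$, which yields (\ref{grid}).

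\emph{Item 3.} A \emph{state} is a tuple $(x,\theta,j)$ with $x\in\CC{A_{\theta,j}}$. By P4 there is a state $\sigma$. By P5--P7 we can choose maps $\mathit{right}$ and $\mathit{up}$ from states to states such that
\begin{align*}
\mathit{right}(x,\theta,j)&=(x',\theta',j) &&\text{with } (x',x)\in\PP h \text{ and } (\theta,\theta')\in\mathit{Hor},\\
\mathit{up}(x,\theta,j)&=(x'',\theta'',j+1) &&\text{with } (x'',x)\in\PP g.
\end{align*}
Let $x_{i,j}$ and $f(i,j)$ be the first two components of $\mathit{right}^i(\mathit{up}^j(\sigma))$. Then $f$ respects $\mathit{Hor}$.

We show by induction on $i$ that $(x_{i,j},x_{i,j+1})\in\PP\dC$. For $i=0$ this follows from $\PP g\subseteq\PP u\subseteq\PP\dC$ and symmetry. If it holds for $i$, then $\PP h\subseteq\PP\dom$ and (S6) give $(x_{i+1,j},x_{i+1,j+1})\in\PP\dP\subseteq\PP\dC$. By P8, $f$ respects $\mathit{Ver}$.

If there are finitely many states, choose $k,m\geq1$ with $\mathit{right}^{k+m}=\mathit{right}^k$ and $\mathit{up}^{k+m}=\mathit{up}^k$. Then $(i,j)\mapsto f(i+k,j+k)$ is a periodic tiling.
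\end{proof}

\subsection{From Tilings to Countermodels}

Let $X_0=\{(r,\spp,\spp),\ (h,\spp,\dom),\ (h,\spp,\range),\ (\dP,\spp,u),\ (u,\spp,\dC)\}$.

\begin{proposition}\label{backward}
If there is a tiling, then $(G\cup X_0,H)$ has a countermodel. If there is a periodic tiling, it has a finite countermodel.
\end{proposition}
\begin{proof}
The \emph{cells} are the elements of $\mathbb N^2$ or, for a periodic tiling, of $\mathbb Z_m^2$, where the period $m$ is chosen divisible by $3$. Identify $\mathit{start}$ with the cell $(0,0)$. Let $M$ consist of the cells, the terms of \rdfb, and the atomic URIs underlying the terms of $G$ and $H$. Using formal complements, put
\[
\DR=M\cup\neg M,\qquad \DP=\DC=\DR\setminus\{\omega,\neg\omega\},\qquad
L=(M\setminus\{\omega,\spp,\scl\})\cup\{\neg\spp,\neg\scl\}.
\]
Thus $\DP$ is the disjoint union of $L$ and $\neg L$. Every URI denotes itself.

\emph{Classes.} Let $\CC{A_{\theta,j}}$ be the set of cells $(i,j')$ with tile $\theta$ and $j'\equiv j \pmod 3$. With $L_n=L\setminus\{n,h,\dom,\range,u,\dP,\dC\}$, put
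\begin{align*}
\CC{F_1}&=L\setminus\{t,\neg\spp,\neg\scl\}, & \CC{F_2}&=\{t,\neg\spp,\neg\scl\}, & \CC{F_3}&=\neg L,\\
\CC{K_1}&=L_n\cup\{\neg n\}, & \CC{K_4}&=\{h,\dom,\range\}, & \CC{K_6}&=\{u,\dP,\dC\},\\
\CC{K_2}&=\neg\CC{K_1}, & \CC{K_3}&=\neg\CC{K_4}, & \CC{K_5}&=\neg\CC{K_6}.
\end{align*}
The classes $\neg\nil,\neg t,\neg n,\neg d,\neg d'$ have extension $\DR$. The classes $d,d',\neg F_1,\neg K_1$ have extension $\{e\}$. Every other class has extension $\emptyset$ if it lies in $L$, and $\{e,o\}$ if it lies in $\neg L$. Since $F_1,K_1\in\neg L$, we have
\begin{equation}\label{mark}
o\in\CC c\quad\text{iff}\quad c\in\neg L\ .
\end{equation}

\emph{Properties.} Define two relations on $L$. The first is
\[
R=\CC{K_4}^2\ \cup\ (\CC{K_6}\cup\{g\})\times\CC{K_6}\ \cup\ \{(o,o),(n,n),(d,d),(d',d')\}\ .
\]
The second, $Z$, is the symmetric closure of
\[
\CC{F_1}\times\{t\}\ \cup\ \CC{F_2}\times\{r\}\ \cup\ L_n\times\{n\}\ \cup\ \{(a,b)\}\ \cup\ \{((i,j),(i,j+1))\mid (i,j)\text{ a cell}\}\ .
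\]
Further, let
\begin{align*}
S={}&R\cup\{(\neg y,\neg x)\mid(x,y)\in R\}\cup\{(x,\neg y)\mid(x,y)\in Z\}\cup(\{\nil\}\times\DP)\cup(\DP\times\{\neg\nil\}),\\
D={}&(\CC{F_1}\times\{\neg d\})\cup(\CC{F_2}\times\{d'\})\cup(\{n\}\times\neg L)\cup\{(t,d),(r,\neg d'),(a,b),(b,b)\}\\
&\cup\{(k_B,B)\mid B\text{ a label}\}\cup\{((i+1,j),(i,j))\mid(i,j)\text{ a cell}\},\\
W={}&\DR^2\setminus\{(\nil,\omega),(\nil,\neg\omega)\},\\
E={}&(\{e\}\times\DR)\cup(\DR\times\{e\})\cup\{(o,o)\}.
\end{align*}
The extensions are
\begin{align*}
&\PP\spp=\PP\scl=S, && \PP u=\PP\dP=\PP\dC=\{(x,\neg y)\mid(x,y)\in S\},\\
&\PP h=\PP\dom=\PP\range=D, && \PP g=\{(b,a)\}\cup\{((i,j+1),(i,j))\mid(i,j)\text{ a cell}\},\\
&\PP t=\{(e,e)\}, && \PP{\neg t}=W\setminus\{(a,\neg b)\},\\
&\PP n=\{(o,o)\}, && \PP{\neg n}=W\setminus\{(a,b),(o,o)\},\\
&\PP{k_B}=(\CC B\setminus\{a,e,o\})\times\CC B, && \PP{\neg k_B}=\PP{\neg\nil}=W.
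\end{align*}
The extension of $\type$ is given by (S1). The extensions of $r$ and of each $s_x$ consist exactly of the pairs asserted for them in $G$, a placeholder $\star_c$ standing for all members of $\CC c$. Every other property has extension $\emptyset$ if it lies in $L$, and $E$ if it lies in $\neg L$.

Conditions (S1) and (S3) hold by definition. We check the others.
\begin{description}
\item[(S2), closure.] $R$ is transitive and $Z$ is symmetric. If $(x,y)\in R$ and $x\neq y$, then the only $Z$-neighbour of $y$ is $t$, which is also a $Z$-neighbour of $x$. No pair of $S$ leads from $\neg L$ to $L$, into $\nil$ from another element, or out of $\neg\nil$ to another element. Hence $S$ is transitive. It is closed under contraposition by construction.

\item[(S2), inclusions.] Both extensions of $\nil$ are empty, and those of $\neg\nil$ contain all others. Along $R$ and its contrapositive the extensions are equal, apart from the inclusion $\PP g\subseteq\PP u$, which holds.

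Now consider $(x,\neg y)$ with $(x,y)\in Z$. For classes, $\CC{\neg y}=\DR$ if $y\in\{t,n\}$, and otherwise $\CC x=\emptyset$. For properties there are five cases.
If $y=t$, note that no property in $L$ contains $(a,\neg b)$.
If $y=n$, then $x\in L_n$, and no property in $L_n$ contains $(a,b)$ or $(o,o)$.
If $x\in\{t,n\}$ and $y\notin\{t,n\}$, then either $\PP x\subseteq E\subseteq\PP{\neg y}$, or $x=n$ and $\PP{\neg y}=S\ni(o,o)$.
If $x=r$ and $\neg y\in\{\spp,\scl\}$, note that all pairs asserted in (\ref{st2}) lie in $S$.
In all remaining cases $\PP x=\emptyset$.

\item[(S4).] Let $(p,c)\in D$, let $y$ occur in a pair of $\PP p$, and let $x$ range over $\CC{\neg c}$. It suffices to show that $y\in\CC c$ and $(x,y),(y,x)\in\PP{\neg p}$. Since $\PP p\neq\emptyset$, one of four cases applies.
If $p=n$, then $y=o$ and $c\in\neg L$, so (\ref{mark}) gives $y\in\CC c$ and $x\neq o$.
If $p=t$, then $y=e$ and $c\in\{d,d'\}$.
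If $(p,c)=(k_B,B)$, then $y\in\CC B$, $x\in\{e,o\}$ and $\PP{\neg p}=W$.
Otherwise $p\in\CC{F_1}\setminus\{n\}$ and $c\in\{\neg d,\neg d'\}$, so $\CC c=\DR$, $x=e$ and $E\subseteq\PP{\neg p}$.
The claim follows in each case.

\item[(S5).] As $Z$ is irreflexive, the only self-disjoint element is $\nil$. It is disjoint from all of $\DP=\DC$.

\item[(S6).] The second components of pairs in $D$ are $d$, $d'$, $b$, labels, cells and elements of $\neg L$. The only disjoint pairs among them are $\{d,\neg d\}$, $\{d',\neg d'\}$ and pairs of vertically adjacent cells. The first requires $t$ to be disjoint from all of $\CC{F_1}$, which includes $n$. The second requires $r$ and $n$ to be disjoint from all of $\CC{F_2}$. The third requires the right neighbours of vertically adjacent cells to be disjoint. All these pairs are in $Z$.
\end{description}

\emph{$G\cup X_0$ is true.} Its placeholder-free triples can be read off from the definitions. Consider a triple with a placeholder $\star_c$ and predicate $h$, $r$ or $s_x$. Its first implication holds by construction. For the second, the complement of the predicate has extension $E$, and the other term of the triple is neither $e$ nor $o$. So we only need $e\in\CC{\neg c}$, which holds for every label $c$ and for $c=z$. The remaining triples are $(\star_z,\neg p,\omega)$ with $p$ among $h,g,k_B$, and $(\star_z,\neg k_{A_{\theta,j}},b)$. They are true because $\CC z=\emptyset$ and no pair of the property concerned ends in $\omega$, respectively $b$.

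\emph{$H$ is false.} An assignment satisfying $H$ sends $w$ to some $w_i$ and therefore restricts to a match of $H_i$. So it suffices to show that no pattern has a match. For P0 this is clear, and for P3 one reads off that all forbidden triples are false.

As $\CC{\neg z}=\{e,o\}$, a triple $(\star_z,\neg p,x)$ is false whenever $(y,x)\in\PP p$ for some $y\notin\{e,o\}$. Hence $\No(x,\mathcal B)$ is not true if $x\in\CC B$ for some $B\in\mathcal B$: take $y=b$ if $x\in\{a,e,o\}$, and $y=x$ otherwise. In P1 and P2 the guard forces $x\in\DP$, and each of the two families of labels covers $\DP$. Finally, the only $h$-pair ending in a cell comes from its right neighbour, the only $g$-pair comes from its upper neighbour, and two cells are disjoint only if they are vertically adjacent. Since the cells are labelled by a tiling, P4--P8 have no match.
\end{proof}

\begin{theorem}[Undecidability]\label{undec}
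Let $X$ be one of
\[
\{(r,\spp,\spp)\},\quad\{(h,\spp,\dom)\},\quad\{(h,\spp,\range)\},\quad\{(h,\spp,\dom),(\dP,\spp,u),(u,\spp,\dC)\}\ .
\]
Given \rdfn-graphs $G$ and $H$ with $G$ ground, whether $G\cup X$ entails $H$ is undecidable over arbitrary interpretations, and not recursively enumerable over finite ones. For the last choice of $X$, this remains true if (S5) is deleted from the semantics.
\end{theorem}
\begin{proof}
By Propositions~\ref{forward} and~\ref{backward}, $(G\cup X,H)$ has a countermodel iff there is a tiling, and a finite countermodel iff there is a periodic tiling. Both problems are undecidable by Proposition~\ref{known}. Having a periodic tiling is recursively enumerable, so its complement is not. For the last choice of $X$, (\ref{grid}) holds outright and only item~3 of Proposition~\ref{forward} is needed.
\end{proof}

\subsection{Decidability for $\type$ and $\scl$}

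We first isolate a decidable family of first-order theories. Their structures carry an involution $\neg$, and atoms may have arguments $x$ or $\neg x$. There is no equality. Logical negation is written ``not''.

\begin{definition}[Class theory]
A \emph{class theory} has unary symbols including $\Cl$ and $\Sd$, binary symbols including $\type,\scl,\dC$, and finitely many axioms of the following forms:
\begin{itemize}
\item \emph{prohibitions}, stating that no tuple satisfies a given conjunction of binary atoms and unary literals;
\item \emph{demands} $\exists x\,A(x)$ and $\forall x\,(A(x)\to\exists y\,(\beta(y)\wedge\alpha))$, where $\beta$ is a unary literal and $\alpha$ is $R(x,y)$, $R(y,x)$ or the logical negation of either, with $R\neq\dC$;
\item \emph{product rules} $A\times B\subseteq R$, where $A$ and $B$ are given by unary atoms;
\item \emph{inclusions} $R\subseteq R'$ with $R'\neq\dC$.
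\end{itemize}
It also states that $\scl$ is transitive and closed under contraposition, that $\dC(x,y)\leftrightarrow\scl(x,\neg y)$, and that $\type(x,c)\wedge\scl(c,d)\to\type(x,d)$. Finally, its prohibitions and product rules include
\[
\Cl(x)\to\Cl(\neg x),\qquad \scl\subseteq\Cl\times\Cl,\qquad \dC(x,x)\to\Sd(x),\qquad \Sd\times\Cl\subseteq\scl\ .
\]
\end{definition}

\begin{proposition}\label{classth}
Satisfiability and finite satisfiability of class theories are decidable.
\end{proposition}
\begin{proof}
Let $\Theta$ be a class theory and $\preceq$ the reflexive-transitive closure of its inclusions. Rewrite each product rule for $\dC$ as one for $\scl$. If $\dC\preceq\scl$, add the prohibition ``$\scl(x,y)$ and not $\Sd(x)$''. It follows from $\Theta$: from $\scl(x,y)$ we then get $\scl(x,\neg y)$, hence $\scl(y,\neg x)$ and $\scl(x,\neg x)$.

\emph{Construction.} Consider a structure $\mathfrak A$ with domain $A$, a transitive relation $S$, and relations $Q_+,Q_-$ for each symbol $Q$ of $\Theta$. We define a structure $\mathfrak A^*$ on $A\times\{+,-\}\times\{1,2\}$, where $\neg$ changes the sign. Elements with the same last component form a \emph{half}, and those with the same last two components form a \emph{layer}.

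A unary symbol $Q$ holds at $(a,\epsilon,i)$ iff $Q_\epsilon(a)$. For a binary symbol $R$, let $\hat R$ relate $(a,\epsilon,i)$ to $(b,\epsilon,i)$ iff $R_\epsilon(a,b)$. Let $\hat S$ relate $(a,+,i)$ to $(b,+,i)$, and $(b,-,i)$ to $(a,-,i)$, iff $S(a,b)$. These relations contain no other pairs, so $\hat S$ is transitive and closed under contraposition.

Let $\Pi_R$ be the union of the products in the rules for $R$. Let $\Pi$ be the closure of $\bigcup_{R\preceq\scl}\Pi_R$ under contraposition. Put
\[
\scl^*=\Gamma_\scl=(\hat S\cup\Pi)^+,\qquad \dC^*=\Gamma_{\dC}=\{(x,\neg y)\mid(x,y)\in\scl^*\},
\]
where $^+$ is transitive closure. For any other $R$, let $\Gamma_R=\Pi_R\cup(\hat R\cap\hat S)$ if $R\preceq\scl$, and $\Gamma_R=\Pi_R\cup\hat R$ otherwise. Let $U$ be the composition of $\bigcup_{R\preceq\type}\Gamma_R$ followed by $\scl^*$. For $R\notin\{\scl,\dC\}$, let $R^*$ be $\bigcup_{R'\preceq R}\Gamma_{R'}$, together with $U$ if $\type\preceq R$. The structure $\mathfrak A^*$ interprets each $R$ as $R^*$.

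Call $\mathfrak A$ \emph{good} if $\mathfrak A^*$ satisfies all prohibitions and demands, and each demand with a negated $\alpha$ is met by a witness in the half that does not contain $x$.

\emph{If $\mathfrak A$ is good then $\mathfrak A^*\models\Theta$.} Only the inclusions into $\scl$ do not hold by construction or by goodness. We have $\Gamma_R\subseteq\scl^*$ for every $R\preceq\scl$ other than $\dC$. If $\dC\preceq\scl$, the added prohibition gives $\scl^*=\Sd\times\Cl=\dC^*$. If $\type\preceq\scl$, transitivity then gives $U\subseteq\scl^*$. So $R^*\subseteq\scl^*$ whenever $R\preceq\scl$.

\emph{Each model $\mathfrak M$ of $\Theta$ gives a good $\mathfrak A$ on the same domain.} Let $\pi(a,+,i)=a$ and $\pi(a,-,i)=\neg a$. Define $Q_+,Q_-$ by pulling back $Q^{\mathfrak M}$ along $\pi$, and let $S=\scl^{\mathfrak M}$. Then $\pi$ commutes with $\neg$ and preserves unary literals. It maps each $R^*$ into $R^{\mathfrak M}$, because $\mathfrak M\models\Theta$. So the prohibitions hold in $\mathfrak A^*$. Each layer is mapped bijectively onto $\mathfrak M$, and for $R\neq\dC$ the relation $R^*$ contains that layer's copy of $R^{\mathfrak M}$. So the demands without a negated $\alpha$ hold. For a negated $\alpha$, take a preimage, in the other half, of the witness in $\mathfrak M$.

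\emph{Goodness is expressible in UNFO.} Suppose that $\Pi$ is a union of $m$ products. A shortest non-empty $(\hat S\cup\Pi)$-path between two elements uses each product at most once and has no two consecutive $\hat S$-steps. Its length is thus at most $2m+1$. Hence, for any two layers, $R^*$ is defined over $\mathfrak A$ by a computable formula $\varphi(a,b)$ built from binary atoms and unary literals by $\wedge,\vee,\exists$. Here a quantifier over $\mathfrak A^*$ becomes a disjunction over the four layers. This handles prohibitions and the demands without a negated $\alpha$.

Now let the two layers be in different halves, and write $\varphi$ as a disjunction of existentially quantified conjunctions. In each disjunct every variable has been assigned a half, and binary atoms only join variables of the same half. So the disjunct is a conjunction of a formula in $a$ and a formula in $b$. The logical negation of $\varphi$ is therefore expressible in UNFO, which handles the remaining demands.

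Proposition~\ref{known} now decides whether a good structure, or a finite good structure, exists.
\end{proof}

For the rest of this subsection, let $G$ and $H$ be arbitrary $\{\type,\scl\}$-graphs, with their blank nodes renamed apart. The set $N$ of \emph{names} consists of \rdfb, the URIs and literals of $G$ and $H$ (subscripts included), the blank nodes of $G$, and formal complements of all these. In a countermodel we fix an assignment satisfying $G$, so that every name has a denotation. Let $N_0$ be $N$ without $\spp,\dom,\range,\dP,\dC$ and their complements.

The next step shows that boundedly many kinds of properties suffice.

\begin{definition}[Tame countermodel]
A countermodel is \emph{tame} if every name denotes itself and $\Delta$ is partitioned into \emph{kinds}, namely the singletons of names and five further, possibly empty, sets, such that:
\begin{enumerate}
\item $\neg$ permutes the kinds, and $\DP$ is a union of kinds;
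\item properties of the same kind have the same extension;
\item $\PP\spp$ is a union of products of kinds;
\item if $(p,\dC)\in\PP\spp$ and $(x,y)\in\PP p$, then $x$ is a self-disjoint class.
\end{enumerate}
\end{definition}

\begin{proposition}\label{tame}
If $(G,H)$ has a countermodel then it has a tame one, which is finite if the given one is.
\end{proposition}
\begin{proof}
Map the disjoint union of $N$ and $\Delta$ onto $\Delta$, sending names to their denotations and fixing $\Delta$. Pull back the three domains and all extensions along this map. The map is surjective and commutes with $\neg$, and the semantic conditions do not use equality. So we obtain a countermodel $\mathcal I$ in which names denote themselves. Below, $\PP\cdot$ refers to $\mathcal I$.

By (S2) and (S3), if $(x,y)\in\PP\scl\cap\PP\dC$ then $x$ is a self-disjoint class, and likewise for properties. Let $Y$ be the set of self-disjoint properties. Subproperties of members of $Y$ are in $Y$, and by (S5) members of $Y$ are subproperties of all properties. So they share one extension $B$, which is contained in every extension; put $B=\emptyset$ if $Y=\emptyset$. Their complements also share one extension, which contains every extension. If $(x,y)\in B$, then $x$ is self-disjoint both as a property and as a class.

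Let $Y'=Y$ if $B\neq\emptyset$, and $Y'=Y\cap N_0$ otherwise. Define $\mathcal J$ by shrinking the following extensions and keeping everything else:
\begin{itemize}
\item $\spp$ keeps the pairs $(x,y)$ with $x\in Y'$, or $\neg y\in Y'$, or $x,y\in N_0$, and $\dP$ is then given by (S3);
\item $\dom$ and $\range$ keep the pairs $(x,y)$ with $x\in Y'\cup N_0$;
\item a property $x\notin N$ with $\neg x\notin Y'$ gets the extension $B$.
\end{itemize}
Every extension in $\mathcal J$ still contains $B$.

\emph{$\mathcal J$ is an interpretation.} If $Y=\DP$, then $B=\PP\spp\neq\emptyset$ and $\mathcal J=\mathcal I$. So assume $Y\neq\DP$. Then $Y$ contains no pair $x,\neg x$, since otherwise every property would be a subproperty of $\neg x\in Y$.

We claim that every $y$ with $\neg y\in Y'$ keeps its extension. Otherwise $y\in\{\spp,\dP,\dom,\range\}$, so $\neg y\notin N_0$ and $B\neq\emptyset$. Let $x_0$ be the first component of a pair in $B$. For every property $q$, both $(q,x_0)\in\PP\dP$ and $(q,\neg x_0)\in\PP\spp$ lie in $\PP y$. If $y$ is $\spp$ or $\dP$, it follows that $q$ is a subproperty of $x_0$. If $y$ is $\dom$ or $\range$, (S6) makes $q$ self-disjoint. In both cases $Y=\DP$, a contradiction.

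For transitivity, let $(x,y)$ and $(y,v)$ be kept in $\spp$, and suppose $x,\neg v\notin Y'$. If $y\in Y'$, then $\neg y\notin Y'$, so $x\in N_0\cap Y\subseteq Y'$, a contradiction. Symmetrically, $\neg y\notin Y'$. Hence $x,v\in N_0$, and $(x,v)$ is kept.

The inclusion required by a kept pair $(x,y)$ holds as well. If $x\in Y'$, its extension is $B$. Otherwise $\neg y\in Y'$ or $y\in N_0$, so $y$ keeps its extension. For (S4), a property $p$ with a domain or range in $\mathcal J$ lies in $Y'\cup N_0$, so $\neg p$ keeps its extension. For (S5), a property that is self-disjoint in $\mathcal J$ lies in $Y'$. For (S6), disjointness between members of $Y'\cup N_0$ is kept. The other conditions are immediate.

\emph{$\mathcal J$ is a countermodel.} A triple of $G$ with predicate $\spp,\dP,\dom$ or $\range$ has its subject and object in $N_0$, so it stays true. This is where we use that $G$ is a $\{\type,\scl\}$-graph. Triples of $G$ and $H$ with other predicates keep their truth values under every assignment. Since the extensions of those four predicates only shrink, $H$ stays false.

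\emph{$\mathcal J$ is tame.} The elements outside $N\cup\DP$ form one kind. Split the properties $x\notin N$ into four kinds, according to whether $x\in Y'$ and whether $\neg x\in Y'$. Conditions 1--3 follow. For condition 4, let $(p,\dC)$ be kept in $\spp$ and let $(x,y)\in\PP p$. If $p\in Y'$, then $(x,y)\in B$. Otherwise $\neg\dC\in Y'$, so $(x,\neg y)\in\PP\scl\subseteq\PP\dC$. Either way $x$ is a self-disjoint class.
\end{proof}

\begin{theorem}[Decidability]\label{dec}
Entailment between $\{\type,\scl\}$-graphs is decidable, both over finite and over arbitrary interpretations.
\end{theorem}
\begin{proof}
The \emph{table} of a tame countermodel records how $\neg$ permutes the kinds, which kinds consist of properties, which names are classes, and which pairs of kinds occur in $\PP\spp$. There are finitely many candidate tables. Discard those in which a term of \rdfb\ or a predicate of $G$ is not a property, or a subscript in $G$ is not a class.

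For each remaining table we build a class theory. For every kind $k$ it has a unary symbol $D_k$ and a binary symbol $E_k$, with $E_v$ written as $v$ for $v\in\rdfb$. The symbols $\Res$, $\Cl$ and $\Sd$ stand for resources, classes and self-disjoint classes. Besides the axioms of every class theory, it has the following.
\begin{enumerate}
\item \emph{Sorts.} Prohibitions state that the $D_k$ partition the domain and that $\neg$ and $\Cl$ agree with the table. They state that $\Res$ and the union of the property kinds are closed under $\neg$, and that $\Res$ contains $\Cl$, the non-property kinds, and the kinds of literals and blank nodes. They also state that $E_k\subseteq\Res^2$, that $E_k$ is empty for non-property kinds, and that the built-in relations have the sorts in (S1). Demands state that $\Cl$ and each $D_k$ with $k\in N$ are non-empty.

\item \emph{The property hierarchy.} Product rules and prohibitions make $\spp$ and $\dP$ equal to the unions of products given by the table and (S3). Membership in them now depends only on kinds. So transitivity and contraposition for $\spp$, exhaustivity for $\dP$, and (S6) are finite sets of prohibitions, which we add.

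\item \emph{Inclusions.} For each pair $(k,k')$ of the table with $k'\neq\dC$, add $E_k\subseteq E_{k'}$. For $k'=\dC$, add prohibitions stating $E_k\subseteq\Sd\times\Cl$. These imply $E_k\subseteq\dC$, and they hold in tame countermodels by condition~4.

\item \emph{Typing.} For each property kind $k$, condition (S4) for $\dom$ says
\begin{align*}
\{x\mid\exists y\,E_k(x,y)\}\times\{c\mid\exists p\,(D_k(p)\wedge\dom(p,c))\}&\subseteq\type,\\
\{x\mid\exists p,c\,(D_k(p)\wedge\dom(p,c)\wedge\type(x,\neg c))\}\times\{y\mid\exists x\,E_k(x,y)\}&\subseteq E_{\neg k}.
\end{align*}
Replace each of the four sets by a fresh unary symbol, which a prohibition forces to contain that set. This gives two product rules. Treat $\range$ symmetrically.

\item \emph{Named classes.} For each name $c$ that is a class, add the rule $\In_c\times D_c\subseteq\type$ and prohibit ``$\type(x,y)$, $D_c(y)$ and not $\In_c(x)$''. Then $\In_c$ is the class extension of every member of $D_c$.

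\item \emph{The graph $G$.} A placeholder-free triple $(s,p,o)$ gives $D_s\times D_o\subseteq E_p$. A triple $(s,p,\star_c)$ gives $D_s\times\In_c\subseteq E_p$ and the prohibition ``$D_s(x)$, $E_{\neg p}(x,y)$ and not $\In_{\neg c}(y)$''. Treat $(\star_c,p,o)$ symmetrically.

\item \emph{The graph $H$.} If the table says that a predicate of $H$ is not a property, or that a subscript in $H$ is not a class, add nothing. Otherwise, for each $\tau=(s,p,\star_c)\in H$ take fresh unary symbols $A_\tau,A'_\tau$ and the demands
\[
A_\tau(x)\to\exists y\,(\In_c(y)\wedge\text{not }E_p(x,y)),\qquad
A'_\tau(x)\to\exists y\,(\text{not }\In_{\neg c}(y)\wedge E_{\neg p}(x,y)),
\]
and symmetrically for $\tau=(\star_c,p,s)$. Then add one prohibition obtained from $H$ as follows. Blank nodes become variables in $\Res$. A name $k$ in subject or object position becomes a variable in $D_k$. A placeholder-free triple with predicate $p$ becomes an $E_p$-atom. A triple $\tau$ as above becomes ``not $A_\tau(s)$ and not $A'_\tau(s)$''.
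\end{enumerate}
A tame countermodel with this table expands to a model of the theory: give each auxiliary symbol the set it stands for, and let $A_\tau,A'_\tau$ hold wherever the demanded witness exists.

Conversely, take a model of the theory. Let $\DR=\Res$, $\DC=\Cl$, and let $\DP$ be the union of the property kinds. Put $\PP x=E_k$ for a property $x\in D_k$, and $\CC c=\{x\mid\type(x,c)\}$. Let each name $k$ denote a member of $D_k$, chosen compatibly with $\neg$, and rename elements so that literals denote themselves. Items 1--4 and the axioms of every class theory give (S1)--(S6). Items 5 and 6 make $G$ true. A triple $\tau$ is false wherever $A_\tau$ or $A'_\tau$ holds, so item 7 makes $H$ false.

By Proposition~\ref{tame}, a (finite) countermodel thus exists iff one of these theories has a (finite) model. Proposition~\ref{classth} decides this.
\end{proof}

\subsection{The Dichotomy}

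Theorems~\ref{undec} and~\ref{dec} together cover every set of RDFS terms.

\begin{theorem}[Dichotomy]\label{dich}
Let $V\subseteq\{\spp,\scl,\type,\dom,\range\}$. Entailment between $V$-graphs is decidable if and only if $V\subseteq\{\type,\scl\}$. This holds both over finite and over arbitrary interpretations.
\end{theorem}
\begin{proof}
If $V\subseteq\{\type,\scl\}$, apply Theorem~\ref{dec}. Otherwise one of the first three sets $X$ of Theorem~\ref{undec} is a $V$-graph.
\end{proof}

Call a deductive system \emph{effective} if its proofs are finite and can be checked by an algorithm. Derivability in such a system is recursively enumerable, so Theorem~\ref{undec} also gives the following.

\begin{corollary}
If $V$ contains $\spp$, $\dom$ or $\range$, then no effective deductive system is sound and complete for entailment between $V$-graphs over finite interpretations.
\end{corollary}

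\section{Conclusions}\label{concl}

We have determined which RDFS terms can be admitted as subjects and objects in \rdfn\ without losing decidability. Any use of $\type$ and $\scl$ is possible. A single subproperty of $\spp$, $\dom$ or $\range$ is not, and over finite interpretations it also rules out every effective sound and complete calculus.

Three questions remain open here. We have not determined the complexity of the decidable cases. The dichotomy concerns the five RDFS terms and does not classify all sets $V$ containing $\dC$ or $\dP$. Finally, without exhaustivity unrestricted metamodelling is still undecidable, but the exact boundary may lie elsewhere.

\end{document}
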